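# Tight Bounds on the Price of Voluntary Cooperation in Socio-Economic Systems Impacted by Sea Level Rise

Claude

*Autonomous unpublished manuscript*

## Abstract

Coastal protection cannot be taken back once built, and it also protects those who refuse to pay. Shuvo et al. (2020) modeled its provision as the decision problem of one government and called the discount factor $a$ a *cooperation index*. We study the game in which every stakeholder optimizes. Contributions are divisible and observed, the sea never falls, and higher seas make protection more valuable. If no stakeholder would build alone, we prove that some subgame perfect equilibrium costs at most $1/a$ times the social optimum, and that this factor is best possible. The result allows a random sea level, unequal stakeholders, interacting projects with nonconvex benefits, and an annual construction cap.

For a single project without a cap, an explicit rule attains the bound without any forecast. Its cost on every sea level path equals that of a planner who pays $1/a$ per dollar of construction. In this single-project setting we also treat stakeholders who would build alone. The exact worst-case factor is $N/(1+(N-1)a)$ for $N$ identical stakeholders with convex damages. It is $a^{-b/(1+b)}$ for arbitrary shares of the power-law damage of Shuvo et al., with infrastructure exponent $b$ and with existing infrastructure counted in the cost.

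## 1. Introduction

Rising seas force coastal communities to invest for decades in seawalls, pumps, and drainage. The avoided losses are spread over governments, households, and businesses, each of which would prefer that the others pay. A plan that minimizes total cost is useful only if these parties keep funding it.

Shuvo et al. (2020) proposed a Markov decision process (MDP) for this problem. A government invests as the sea rises, while residents contribute according to a fixed behavioral rule. The government's discount factor is interpreted as its cooperation index, and simulated costs fall as the index grows. The authors leave open how to treat residents and businesses as decision makers.

Once they are decision makers, it is unclear why patience should produce cooperation. In a repeated game, a free rider is punished by the withdrawal of benefits. A seawall cannot be withdrawn. The only available threat is to cancel future construction, and an efficient plan may leave none to cancel. A rising sea creates new needs, but at uncertain times, and the stakeholders may disagree about the projections.

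In this paper, we determine how much a community must lose, in the worst case, when every payment is voluntary. Under the conditions stated below, the loss is at most one year's interest on the construction bill, however many stakeholders there are.

### 1.1. Related Works

Optimal flood protection for a single planner has been studied since van Dantzig (1956); see Eijgenraam et al. (2017) and Garner & Keller (2018). Shuvo et al. (2022) simulate several stakeholders with multi-agent reinforcement learning.

The closest theory concerns irreversible contributions when benefits do not change over time. Marx & Matthews (2000) construct gradual equilibria that become nearly efficient for patient players. Lockwood & Thomas (2002) characterize the best symmetric equilibrium of two players and show that, with smooth payoffs, it stays below the efficient level. Pitchford & Snyder (2004) use shrinking installments to overcome a hold-up problem. Matthews (2013) studies the outcomes attainable as periods become short.

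The idea that each payment is secured by the next installment comes from these papers. At a constant sea level, our Algorithm 1 is a scheme of this kind and our lower bound follows their method of summing incentive constraints. The example in Corollary 1 is an instance of the linear model of Marx & Matthews.

Under uncertainty and in continuous time, Ferrari et al. (2017) analyze open-loop equilibria, and Kwon (2022) analyzes Markov equilibria of two players. Battaglini et al. (2014) study Markov equilibria with stationary benefits. We are not aware of an earlier tight efficiency guarantee at a fixed discount factor when benefits grow randomly.

Our measure of efficiency is the price of stability (Anshelevich et al., 2008). Our forecast-free equilibria adapt the belief-free and ex post equilibria of Hörner & Lovo (2009) and Fudenberg & Yamamoto (2010).

### 1.2. Contributions

Our guarantees assume divisible, observed contributions and a value of protection that never decreases. We call a stakeholder *small* if it would never build alone.

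- For small stakeholders with a common index $a$ and a common projection, we construct an equilibrium within a factor $1/a$ of the optimum, for any portfolio of projects and any finite annual cap (Theorem 1). No smaller factor holds for all $N$ (Corollary 1).
- For small stakeholders and one uncapped project, we give a rule that is an equilibrium under all projections at once, even with unequal indices (Theorem 3). With a common index we compute its cost exactly. As individual stakes vanish, no forecast-free equilibrium does better on any path (Theorem 2).
- For one uncapped project, we remove smallness and find the exact worst-case factor in two cases: identical stakeholders with convex damages (Theorem 4), and arbitrary shares of a power-law damage (Theorem 5).
- We show that neither the rising sea nor smallness can simply be dropped from Theorem 1 (Proposition 1).

Section 2 defines the game. Section 3 treats small stakeholders and Section 4 treats large ones. Sections 5 and 6 discuss limitations and conclude. Proofs are in the Supplementary Material after the references.

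## 2. Game Formulation

Time runs in years $n=0,1,\dots$. There are $N\ge2$ stakeholders and $m\ge1$ projects. Infrastructure is measured in money. Vectors are ordered coordinatewise, and $|x|$ is the sum of the coordinates of $x\ge 0$.

*Table 1. Notation.*

| Quantity | Symbol |
|---|---|
| Sea level in year $n$ | $\ell_n$ |
| Initial infrastructure | $s_{-1}\in\mathbb R_+^m$ |
| Contribution of stakeholder $i$, and the total | $x_{i,n}\in\mathbb R_+^m$, $X_n=\sum_i x_{i,n}$ |
| Infrastructure after year $n$ | $s_n$ |
| Annual construction cap | $q\in(0,\infty]$ |
| Expected annual damage to $i$, and the total | $D_i(s,\ell)$, $D=\sum_iD_i$ |
| Cooperation index | $a\in(0,1)$ |

### 2.1. Nature Model

Each $D_i$ is nonnegative, continuous, and nonincreasing in $s$. Except in Proposition 1(i), we assume the following.

**(R) Rising stakes.** The sea level is nondecreasing in $n$. For $s\le s'$, the saving $D_i(s,\ell)-D_i(s',\ell)$ is nondecreasing in $\ell$.

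A *projection* is a law for $(\ell_n)$, given by $\ell_0$ and transition kernels that may depend on the whole past. We write $\mathsf E_n$ for expectation given $\ell_0,\dots,\ell_n$. We consider only projections for which the cost of never building again,
$$F_{i,n}(s)=\mathsf E_n\sum_{k\ge0}a^kD_i(s,\ell_{n+k}),$$
is finite. A *path* is a deterministic projection. All conditions on damages are needed only for $s\ge s_{-1}$ and for the sea levels under consideration.

### 2.2. Stakeholder Model

Each year the stakeholders see the sea level and all past contributions, and then contribute simultaneously. If $|X_n|\le q$, then $s_n=s_{n-1}+X_n$. Otherwise construction is scaled down to $qX_n/|X_n|$ and the excess is lost. Stakeholder $i$ minimizes the expectation of
$$C_i=\sum_{n\ge0}a^n\big[\,|x_{i,n}|+D_i(s_n,\ell_n)\big].$$
The total cost is $C=\sum_iC_i$. For $\varepsilon\in(0,1]$, we consider the following condition.

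**(S$_\varepsilon$) Small stakeholders.** For all $i$ and $s\le s'$,
$$D_i(s,\ell)-D_i(s',\ell)\le\varepsilon(1-a)|s'-s|.$$

Thus a dollar of protection returns at most $\varepsilon$ dollars to any one stakeholder over its lifetime. We write (S) for (S$_1$). Under (S), never building is an equilibrium.

### 2.3. Planner and Equilibrium

A planner who pays $p$ per dollar of construction has optimal cost
$$\mathrm{OPT}(p)=\inf\ \mathsf E\sum_{n\ge0}a^n\big[\,p|X_n|+D(s_n,\ell_n)\big],$$
where the infimum is over plans adapted to the sea level. The social optimum is $\mathrm{OPT}(1)$, and $\mathrm{OPT}(p)\le p\,\mathrm{OPT}(1)$ for $p\ge1$.

Unless qualified, *equilibrium* means subgame perfect equilibrium. The *price of stability* is the infimum of $\mathsf E[C]/\mathrm{OPT}(1)$ over equilibria. All equilibria that we construct are pure.

A *forecast-free equilibrium* is a single strategy profile, using only the sea levels and contributions observed so far, that is an equilibrium on every path. No stakeholder could gain by deviating even if it knew the future. The profile therefore remains an equilibrium when stakeholders hold different projections.

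## 3. Equilibrium Policy

We first bound the cost of the best equilibrium and then give an explicit rule.

### 3.1. Equilibrium Analysis

**Theorem 1.** *Assume (R), (S), and $q<\infty$. For every projection there is an equilibrium with*
$$\mathsf E[C]\le \mathrm{OPT}(1/a)\le \mathrm{OPT}(1)/a .$$

The construction starts from the single-agent problem with price $1/a$. Each year, the community carries out the largest fraction of that planner's next step whose cost is covered by the value of the work still to come. The bill is split in proportion to each stakeholder's stake in that future work. A missed payment ends the program.

The next result shows that the markup is unavoidable. Let
$$p_\varepsilon=1+(1-\varepsilon)\frac{1-a}{a}.$$

**Theorem 2.** *Assume (R), (S$_\varepsilon$), $m=1$, and $q=\infty$. Mixed strategies are allowed.*

1. *If the sea level is constant, every Nash equilibrium has $\mathsf E[C]\ge\mathrm{OPT}(p_\varepsilon)$.*
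2. *Every forecast-free equilibrium has $\mathsf E[C]\ge\mathrm{OPT}(p_\varepsilon)$ on every path.*

**Corollary 1.** *For every $N$, there is a game satisfying the assumptions of Theorem 1 in which every Nash equilibrium costs at least*
$$P_N=\frac{N}{1+(N-1)a}$$
*times the optimum. Hence the supremum of the price of stability over the games of Theorem 1 is exactly $1/a$.*

To prove Corollary 1, take a constant sea level, $m=1$, $s_{-1}=0$, and $D_i=\varepsilon(1-a)(1-s)_+$ with $\varepsilon=P_N/N\le1$. A cap $q\ge1$ changes no cost in this game, so Theorem 2 applies. Direct calculation gives $p_\varepsilon=P_N$ and $\mathrm{OPT}(p)=\min(p,P_N)$. The optimum is therefore $1$, while every Nash equilibrium costs at least $P_N$. Finally, $P_N\to1/a$ as $N\to\infty$.

### 3.2. Finding the Equilibrium without a Forecast

Let $m=1$ and $q=\infty$. In this subsection each stakeholder may have its own index $a_i$, which replaces $a$ in its cost, in $F_{i,n}$, and in (S). Define
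$$w_i=\frac{a_i}{1-a_i},\qquad G=\sum_iw_iD_i,\qquad M(s,\ell)=\min_{u\ge s}\{u-s+G(u,\ell)\},$$
$$\Phi(s,\ell)=\min\{u\ge s:\ G(u,\ell)\le M(s,\ell)\}.$$

**Algorithm 1** Forecast-free contribution rule

```
for n = 0, 1, 2, ... do
  Observe the sea level ℓ_n
  if anyone has departed from the rule then
    Nobody contributes
  else
    s_n  = Φ(s_{n-1}, ℓ_n)     (this year's level)
    s_n⁺ = Φ(s_n, ℓ_n)         (next year's level if the sea stays put)
    Stakeholder i pays x_{i,n} = w_i [D_i(s_n, ℓ_n) − D_i(s_n⁺, ℓ_n)]
  end if
end for
```

Each stakeholder pays today what next year's installment would be worth to it if the sea stopped rising. Any further rise can only make that installment larger and more valuable.

**Theorem 3.** *Assume (R), (S), $m=1$, and $q=\infty$.*

1. *The payments in Algorithm 1 sum to $s_n-s_{n-1}$, and the rule is a forecast-free equilibrium.*
2. *Each $s_n$ is nondecreasing in every index $a_i$.*
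3. *If all indices equal $a$, then $C=\mathrm{OPT}(1/a)$ on every path.*

No convexity is required. With a common index and (S$_\varepsilon$), Theorem 2 shows that on every path Algorithm 1 is within a factor $1/(ap_\varepsilon)=1/(1-\varepsilon(1-a))$ of every forecast-free equilibrium.

## 4. Scenarios with Large Stakeholders

A government may find it worthwhile to build alone, and it then cannot credibly threaten to stop. We now drop (S). Let $m=1$, $q=\infty$, and $D_i=\theta_iD$, with positive shares $\theta_i$ that sum to one. The index $a$ is common.

**Theorem 4.** *Assume (R), let $D$ be convex in $s$, and let $\theta_i=1/N$. There is a forecast-free equilibrium with*
$$C\le\mathrm{OPT}(P_N)\le P_N\,\mathrm{OPT}(1)$$
*on every path. For each $N$ and $a$, the worst-case price of stability in this class is exactly $P_N$.*

A planner facing the price $P_N$ counts the fraction $(1+(N-1)a)/N$ of the damage. This is the choice of a stakeholder who gives weight $1$ to its own damage and weight $a$ to everyone else's. The theorem thus gives a precise meaning to the name "cooperation index", although every player is selfish.

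We next turn to the damage model of Shuvo et al. (2020). Their generalized Pareto losses have mean
$$D(s,\ell)=\eta\,\ell^{\gamma}s^{-b},\qquad \eta,\gamma,b>0, \tag{1}$$
after dropping a constant and absorbing the unit price and a one-year lag into $\eta$. This model satisfies (R), but violates (S) at high sea levels.

**Theorem 5.** *Let $D$ be given by (1), with $s_{-1}>0$ and a positive nondecreasing sea level. For any $N$, any shares, and any projection, there is an equilibrium with*
$$s_{-1}+\mathsf E[C]\le a^{-b/(1+b)}\big(s_{-1}+\mathrm{OPT}(1)\big).$$
*For each $a$ and $b$, no smaller factor holds for all such games.*

Table 2 evaluates the three factors, using the value $b=1.1$ that Shuvo et al. chose for Tampa Bay.

*Table 2. Worst-case cost of the best equilibrium relative to the optimum.*

| Cooperation index $a$ | 0.1 | 0.5 | 0.9 | 0.97 |
|---|---|---|---|---|
| Small stakeholders (Theorem 1) | 10.00 | 2.00 | 1.11 | 1.03 |
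| Three identical stakeholders (Theorem 4) | 2.50 | 1.50 | 1.07 | 1.02 |
| Power law, any shares (Theorem 5) | 3.34 | 1.44 | 1.06 | 1.02 |

For comparison, suppose that the largest stakeholder in model (1) has share $\theta$ and builds alone, starting from little infrastructure. The corresponding ratio is
$$\frac{b\,\theta^{1/(1+b)}+\theta^{-b/(1+b)}}{1+b},$$
whatever the index. With $b=1.1$ it is $1.77$ for $\theta=0.1$ and $5.37$ for $\theta=0.01$.

Patience alone is not enough for these guarantees.

**Proposition 1.** *Fix any $a\in(0,1)$.*

*(i) If the sea level may fall once, the price of stability can be at least any given number below $N$, even under (S).*

*(ii) Under (R) but without (S), the cost of the best pure equilibrium can be an arbitrarily large multiple of the optimum, even with $D_i=\theta_iD$ and $D$ convex.*

Part (ii) is a form of the Samaritan's dilemma (Buchanan, 1975). If the government is sure to finish the work in a future emergency, cooperation unravels in every earlier year.

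## 5. Discussions and Future Work

Our guarantees concern the best equilibrium. Under (S), never building is also an equilibrium, so the community must coordinate on a rule. We do not show that learning agents would find one. The bounds do give multi-agent simulations a benchmark that can be computed from a single-agent problem.

Our model differs from that of Shuvo et al. in using continuous investments and optimizing residents in place of a referendum. It also assumes perfect observation of payments and permanent sanctions. Noisy monitoring, renegotiation, and indivisible projects need separate analysis.

Two quantitative questions remain. For a fixed number of unequal small stakeholders, we locate the worst case only between $P_N$ and $1/a$. With several projects or a binding cap, our construction uses a common projection, and the cost of doing without one is unknown.

## 6. Conclusion

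We studied sea level adaptation as a game of voluntary, irreversible contributions. When stakes rise and stakeholders are small, the worst-case price of stability is the reciprocal of the cooperation index. For one uncapped project, the guarantee needs no forecast. In that setting, tight bounds also hold for large stakeholders who are identical and face convex damages, or who share a power-law damage.

## Supplementary Material

### A. Enforcement and Cost Sharing

A *schedule* specifies contributions that are adapted to the sea level and respect the cap. Let $C_{i,n}$ be the conditional expected cost of stakeholder $i$ from year $n$ on, discounted to year $n$. The value to $i$ of the construction in year $n$ is
$$B_{i,n}=F_{i,n}(s_{n-1})-F_{i,n}(s_n)\ge0.$$
Sums over $i$ are written $C_n$, $B_n$, and $F_n$. Writing $D_i(s_n,\ell_{n+k})-D_i(s_{n+k},\ell_{n+k})$ as a sum over the intervening years gives
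$$F_{i,n}(s_n)-C_{i,n}=-|x_{i,n}|+\mathsf E_n\sum_{k\ge1}a^k\big(B_{i,n+k}-|x_{i,n+k}|\big). \tag{2}$$

**Lemma 1.** *Assume (S). Suppose a schedule satisfies $C_{i,n}\le F_{i,n}(s_n)$ for all $i,n$. Then following it until someone deviates, and contributing nothing afterwards, is an equilibrium.*

*Proof.* Suppose that $i$ contributes $x'_n,x'_{n+1},\dots$ and that the infrastructure never exceeds $s$ plus the accumulated amount of these contributions. By (S), the discounted damage of $i$ falls below that at level $s$ by at most
$$\sum_{k\ge0} a^k(1-a)\sum_{j\le k}|x'_{n+j}|=\sum_{j\ge0}a^j|x'_{n+j}|.$$
Its expected cost is therefore at least $F_{i,n}(s)$.

After a deviation, take $s$ to be the current infrastructure. This shows that contributing nothing is optimal. For a first deviation in year $n$, take $s$ to be the scheduled $s_n$. The deviation costs at least $F_{i,n}(s_n)\ge C_{i,n}$. ∎

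Identity (2) and Lemma 1 hold with $a_i$ in place of $a$, since they concern one stakeholder at a time.

**Lemma 2.** *Let $Z_{i,n},Y_n\ge0$ be adapted, with finite conditional expected discounted sums, and put $Z_n=\sum_iZ_{i,n}$. Suppose that*
$$Y_n\le U_n:=\mathsf E_n\sum_{k\ge1}a^k(Z_{n+k}-Y_{n+k})\quad\text{for all }n.$$
*Then there are adapted $y_{i,n}\ge0$ with $\sum_iy_{i,n}=Y_n$ and*
$$y_{i,n}\le\mathsf E_n\sum_{k\ge1}a^k(Z_{i,n+k}-y_{i,n+k}).$$

*Proof.* Let $\pi_n=Y_n/U_n\in[0,1]$, with $0/0=0$. Define
$$U_{i,n}=\mathsf E_n\sum_{k\ge1}a^kZ_{i,n+k}\prod_{j=1}^{k-1}(1-\pi_{n+j})\ge0.$$
Then
$$U_{i,n}=a\,\mathsf E_n\big[Z_{i,n+1}+(1-\pi_{n+1})U_{i,n+1}\big].$$
The process $U_n$ satisfies the same recursion with $Z_{n+1}$. Hence $e_n=U_n-\sum_iU_{i,n}$ obeys $|e_n|\le a^k\mathsf E_n|e_{n+k}|$. The right side is bounded by a tail of $\mathsf E_n\sum_ja^jZ_{n+j}$, so $e_n=0$.

Put $y_{i,n}=\pi_nU_{i,n}$. These payments sum to $Y_n$ and satisfy $y_{i,n}\le U_{i,n}$. Iterating the recursion gives $U_{i,n}=\mathsf E_n\sum_{k\ge1}a^k(Z_{i,n+k}-y_{i,n+k})$. ∎

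### B. Proof of Theorem 1

*Step 1: the planner's surplus.* Taking the supremum over plans that start from $s$ in year $n$, let
$$H_n(s)=\sup\ \mathsf E_n\sum_{k\ge0}a^k\Big[D(s,\ell_{n+k})-D(s_{n+k},\ell_{n+k})-\frac{|X_{n+k}|}a\Big]\ge0 .$$
Then $\mathrm{OPT}(1/a)=F_0(s_{-1})-H_0(s_{-1})$.

By the telescoping used in (2), this is a discounted dynamic program with one-step reward $F_n(s)-F_n(s+x)-|x|/a$. By (S), the reward is bounded and is continuous in $(s,x)$. The action set is compact, and the sea level is exogenous. Value iteration therefore converges uniformly, and $H_n$ is bounded, continuous in $s$, and satisfies
$$H_n(s)=\max_{x\ge0,\ |x|\le q}\Big\{F_n(s)-F_n(s+x)-\frac{|x|}a+a\,\mathsf E_nH_{n+1}(s+x)\Big\}. \tag{3}$$
Measurable maximizers exist because the objective is measurable in the state and continuous on a compact action set (Aliprantis & Border, 2006, Theorem 18.19).

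*Step 2: postponement does not lower the surplus.* Take any plan that starts from $s$ in year $n$, and carry out each step one year later. This is a feasible plan from $s$ in year $n+1$. Its $k$th payment is unchanged, and by (R) its $k$th saving in damage is no smaller. Hence
$$H_n(s)\le\mathsf E_nH_{n+1}(s). \tag{4}$$

*Step 3: the schedule.* In year $n$, let $x^*$ attain (3) at $s=s_{n-1}$. Let $\lambda$ be the largest number in $[0,1]$ with
$$\lambda|x^*|\le a\,\mathsf E_nH_{n+1}(s_{n-1}+\lambda x^*).$$
The set of such numbers is closed and contains $0$. Put $X_n=\lambda x^*$. Then
$$|X_n|\le a\,\mathsf E_nH_{n+1}(s_n), \tag{5}$$
with equality if $\lambda<1$. We claim that
$$H_n(s_{n-1})\le B_n-|X_n|+a\,\mathsf E_nH_{n+1}(s_n). \tag{6}$$

If $\lambda=1$, this follows from (3) because $1/a>1$. If $\lambda<1$, the remainder $(1-\lambda)x^*$ is a feasible action in (3) at $s_n$. Using this, then (4), then equality in (5), we get
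$$H_n(s_{n-1})\le B_n-\frac{|X_n|}a+H_n(s_n)\le B_n-\frac{|X_n|}a+\mathsf E_nH_{n+1}(s_n)=B_n .$$
By equality in (5), the right side of (6) also equals $B_n$. This proves the claim.

*Step 4: cost and incentives.* Since $H$ is bounded, iterating (6) gives
$$H_n(s_{n-1})\le\mathsf E_n\sum_{k\ge0}a^k(B_{n+k}-|X_{n+k}|)=F_n(s_{n-1})-C_n. \tag{7}$$
At $n=0$ this says $\mathsf E[C]\le\mathrm{OPT}(1/a)$.

Inequality (5), together with (7) at $n+1$, is the hypothesis of Lemma 2 for $Z_{i,n}=B_{i,n}$ and $Y_n=|X_n|$. Put $x_{i,n}=y_{i,n}X_n/|X_n|$, or $0$ if $X_n=0$. Then (2) is nonnegative, and Lemma 1 applies. ∎

### C. An Accounting Identity for One Project

From now on $m=1$ and $q=\infty$. For $p\ge1$ define
$$\mu_p(s,\ell)=\min_{u\ge s}\{(1-a)p(u-s)+D(u,\ell)\},\qquad g_p=D-\mu_p\ge0 .$$
Thus $g_p$ is the annual loss from work that is worthwhile at price $p$ but remains unbuilt. By (R), it is nondecreasing in $\ell$.

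The smallest minimizer is also nondecreasing in $\ell$. Indeed, it is strictly better than every smaller $u$, and (R) preserves this comparison at higher sea levels. Let $T_p(\ell)$ be the smallest minimizer for $s=s_{-1}$.

On any path,
$$\sum_{k\ge0}a^kX_{n+k}=(1-a)\sum_{k\ge0}a^k(s_{n+k}-s_{n-1}). \tag{8}$$
The planner can therefore minimize year by year, as in Arrow (1968). Its optimal cost at price $p$, starting from $s$ in year $n$, is
$$V^p_n(s)=\sum_{k\ge0}a^k\mu_p(s,\ell_{n+k}).$$

**Lemma 3.** *On any path, every plan of finite cost satisfies*
$$C_n\ge V^p_n(s_{n-1})+\sum_{k\ge0}a^k\big[g_p(s_{n+k},\ell_{n+k})-(p-1)X_{n+k}\big].$$
*If $s_j\le T_p(\ell_j)$ for all $j$, the plan has finite cost and equality holds.*

*Proof.* Write $X+D=[pX+\mu_p]+[g_p-(p-1)X]$. By (8), the discounted sum of the first bracket is
$$\sum_ka^k\big[(1-a)p(s_{n+k}-s_{n-1})+\mu_p(s_{n+k},\ell_{n+k})\big].$$
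The $k$th bracket here is at least $\mu_p(s_{n-1},\ell_{n+k})$, with equality when $s_{n+k}\le T_p(\ell_{n+k})$. Finiteness follows from $(1-a)p\,(T_p(\ell)-s_{-1})\le D(s_{-1},\ell)$. ∎

### D. Proof of Theorem 2

Put $p=p_\varepsilon$. Consider a Nash equilibrium on a path that is constant from year $n$ on, and suppress that constant sea level. Let $c_k$ be the expected total cost from year $k$, discounted to year $k$. It is finite, since each stakeholder can decline to pay.

For $k\ge n$, stakeholder $i$ can follow its strategy before year $k$ and then stop paying. The infrastructure is then at least $s_k-x_{i,k}$ forever. By (S$_\varepsilon$), its expected cost from year $k$ is at most $\mathsf E[D_i(s_k)/(1-a)+\varepsilon x_{i,k}]$. Summing over $i$,
$$c_k\le \mathsf E D(s_k)/(1-a)+\varepsilon\,\mathsf EX_k .$$
Substituting $c_k=\mathsf EX_k+\mathsf ED(s_k)+ac_{k+1}$ yields
$$(p-1)\,\mathsf EX_k\le\mathsf ED(s_k)-(1-a)c_{k+1}. \tag{9}$$
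Equivalently, $c_k-c_{k+1}\ge p\,\mathsf EX_k$.

Summing this over $k\ge j$, for $j\ge n$, shows that $s_k$ has an almost surely finite limit $s_\infty$. Since $c_{k+1}\ge\mathsf ED(s_\infty)/(1-a)$, it also gives
$$(1-a)c_j\ge\mathsf E\big[(1-a)p(s_\infty-s_{j-1})+D(s_\infty)\big]\ge\mathsf E\mu_p(s_{j-1}). \tag{10}$$
Taking $j=n=0$ proves part 1.

Combining (9) at $k=n$ with (10) at $j=n+1$ gives
$$(p-1)\,\mathsf EX_n\le\mathsf E\,g_p(s_n,\ell_n).$$
In a forecast-free equilibrium, the law of $(X_n,s_n)$ is unchanged if the path is frozen after year $n$. This inequality therefore holds in every year of every path. Taking expectations in Lemma 3 proves part 2. ∎

### E. Proof of Theorem 3

*Budget balance.* Fix $\ell$, and let $u^*$ attain $M(s,\ell)$. Then $G(s,\ell)\ge M(s,\ell)\ge G(u^*,\ell)$. By continuity, $\Phi=\Phi(s,\ell)$ exists, lies in $[s,u^*]$, and satisfies
$$G(\Phi,\ell)=M(s,\ell)=\Phi-s+M(\Phi,\ell). \tag{11}$$
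Applying (11) at $s_{n-1}$ and at $s_n$ gives
$$\sum_ix_{i,n}=G(s_n,\ell_n)-G(s_n^+,\ell_n)=M(s_{n-1},\ell_n)-M(s_n,\ell_n)=s_n-s_{n-1}.$$

*Monotonicity.* For $t\ge s$, we have $t<\Phi(s,\ell)$ exactly when some $u>t$ satisfies
$$G(t,\ell)-G(u,\ell)>u-s .$$
This inequality persists when $\ell$ increases, when any $w_i$ increases, and when $s$ increases up to $t$. Hence $\Phi$ is nondecreasing in all of these arguments. Induction on $n$ proves part 2.

*Incentives.* Fix a path. Monotonicity gives $s_{n+1}=\Phi(s_n,\ell_{n+1})\ge s_n^+$. Since $w_i=\sum_{k\ge1}a_i^k$, assumption (R) gives
$$x_{i,n}\le\sum_{k\ge1}a_i^k\big[D_i(s_n,\ell_{n+k})-D_i(s_{n+1},\ell_{n+k})\big]=a_iB_{i,n+1}.$$
The right side of (2) equals $\sum_{k\ge0}a_i^k(a_iB_{i,n+k+1}-x_{i,n+k})$, which is nonnegative. Lemma 1 applies on every path, which proves part 1.

*Cost.* Let all indices equal $a$, and put $p=1/a$. Then $G=aD/(1-a)$ and $M=a\mu_p/(1-a)$, so (11) reads
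$$g_p(s_n,\ell_n)=(p-1)X_n.$$
If $s_{n-1}\le T_p(\ell_n)$, then $T_p(\ell_n)$ attains $M(s_{n-1},\ell_n)$, so $s_n\le T_p(\ell_n)\le T_p(\ell_{n+1})$. By induction, the equality case of Lemma 3 applies. It gives $C=V_0^p(s_{-1})=\mathrm{OPT}(1/a)$. ∎

### F. Proofs of Theorems 4 and 5

Let $D$ be convex in $s$, and let $d(\sigma,\ell)$ be minus its right derivative at $\sigma$. Then $d$ is nonincreasing in $\sigma$ and nondecreasing in $\ell$, and
$$\mu_p(s,\ell)=D(\infty,\ell)+\int_s^\infty\min\{d(\sigma,\ell),(1-a)p\}\,d\sigma. \tag{12}$$
Put $\theta=\max_i\theta_i$ and $L_n=T_{1/\theta}(\ell_n)$.

**The solo equilibrium.** One stakeholder with share $\theta$ pays $(L_n-s_{n-1})_+$ each year, and the others pay nothing. This is an equilibrium on every path. The builder attains its optimal stand-alone cost $\theta V_n^{1/\theta}$. Payments by anyone else raise the infrastructure above its solo level by at most their accumulated amount. Above $L_n$ we have $\theta_id\le1-a$, so the estimate in Lemma 1 shows that such payments bring no gain.

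**The cooperative schedule.** Fix $p\in(1,1/\theta]$, so that $L_n\le T_p(\ell_n)$. Let $s_n$ be the smallest $u\ge\max(s_{n-1},L_n)$ with
$$(p-1)(u-s_{n-1})\ge g_p(u,\ell_n).$$
By induction, $u=T_p(\ell_n)$ qualifies, so $s_n\le T_p(\ell_n)$. Lemma 3 then gives, on every path,
$$C_n\le V^p_n(s_{n-1}). \tag{13}$$
Call year $n$ *regular* if $(p-1)X_n=g_p(s_n,\ell_n)$. Otherwise continuity forces $s_n=L_n>s_{n-1}$, and we call it a *catch-up* year.

**Proof of Theorem 4.** Take $p=P_N$, and let each stakeholder pay $X_n/N$. After a deviation, play the solo equilibrium with the deviator as builder. If several deviate at once, choose the first by label.

Fix a path. A deviator in year $n$ has cost at least $V^N_n(s_n-X_n/N)/N$, while compliance costs $C_n/N$. We must therefore show that $V^N_n(s_n-X_n/N)\ge C_n$.

Since $s_n\ge L_n$, we have $\mu_N(s_n,\ell_n)=D(s_n,\ell_n)$. By (12), $\mu_N-\mu_p$ is nondecreasing in $\ell$. With (13), these facts give
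$$V^N_n(s_n)-C_n\ge-X_n+a\big[V^N_{n+1}(s_n)-V^p_{n+1}(s_n)\big]\ge-X_n+\frac a{1-a}\,g_p(s_n,\ell_n). \tag{14}$$

Between $s_{-1}$ and $T_p(\ell_n)$, we have $d\ge(1-a)p$ in year $n$ and in all later years. So (12) gives
$$V^N_n(s_n-X_n/N)-V^N_n(s_n)\ge pX_n/N. \tag{15}$$
In a regular year, the right sides of (14) and (15) sum to
$$X_n\Big[-1+\frac{a(p-1)}{1-a}+\frac pN\Big]=0.$$
In a catch-up year, $d\ge(1-a)N$ below $s_n=L_n$. The left side of (15) then equals $X_n$, and the sum is again nonnegative.

Thus the profile is a forecast-free equilibrium, and (13) bounds its cost. The game in Corollary 1 has identical stakeholders and convex damages, so the factor is exact. ∎

**Proof of Theorem 5.** Let $\bar s=\bar s(\ell)$ minimize $(1-a)s+D(s,\ell)$ over $s>0$. It is increasing in $\ell$. Put
$$\kappa=\frac{(1-a)(1+b)}b,\qquad \varphi(\lambda)=\frac{b\lambda+\lambda^{-b}}{1+b},\qquad \rho=a^{-b/(1+b)},\qquad \lambda_t=t^{1/(1+b)},$$
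and let $p=1/a$. Direct calculation gives
$$(1-a)s+D(s,\ell)=\kappa\bar s\,\varphi(s/\bar s),\qquad \min_{u>0}\{(1-a)pu+D(u,\ell)\}=\kappa\bar s\rho .$$
The minimum is attained at $\lambda_a\bar s$. The function $\varphi$ decreases on $(0,1]$, with $\varphi(1)=1$ and $\varphi(\lambda_a)=\rho(1+ab)/(1+b)\le\rho$.

By (8), $s_{-1}+C$ is the discounted sum of $(1-a)s_n+D(s_n,\ell_n)$. The social optimum has $s_n=\max(s_{-1},\bar s(\ell_n))$, and the solo equilibrium has $s_n=\max(s_{-1},\lambda_\theta\bar s(\ell_n))$.

*Case 1: $\varphi(\lambda_\theta)\le\rho$.* The solo equilibrium meets the bound year by year.

*Case 2: $\varphi(\lambda_\theta)>\rho$.* Then $\theta<a$, so the cooperative schedule with $p=1/a$ is defined. We first check that
$$(1-a)s+\mu_p(s,\ell)\le\rho\,\big[(1-a)s+\mu_1(s,\ell)\big].$$
For $s\ge\bar s$ we have $\mu_p=\mu_1$. For $s<\bar s$ the right side is $\kappa\bar s\rho$. The left side is at most $\kappa\bar s\rho$ if $s\le\lambda_a\bar s$, and equals $\kappa\bar s\varphi(s/\bar s)\le\kappa\bar s\rho$ otherwise. With (13), this proves the cost bound.

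It remains to enforce the schedule. Every deviation is followed by the solo equilibrium with one fixed builder. Let $A_{i,n}(s)$ be the conditional expected cost of $i$ in that equilibrium, starting from $s$ in year $n$. It is nonincreasing in $s$ and is at most $F_{i,n}(s_{-1})$. Its sum over $i$ is $A_n(s)=\mathsf E_n\sum_ka^kf(s,\ell_{n+k})$, where
$$f(s,\ell)=(1-a)(\lambda_\theta\bar s-s)_++D\big(\max(s,\lambda_\theta\bar s),\ell\big).$$
We have
$$(f-\mu_p)(s,\ell)=\begin{cases}g_p(s,\ell),&\lambda_\theta\bar s\le s,\\ \kappa\bar s\,(\varphi(\lambda_\theta)-\rho)+(1-a)(p-1)s,&\lambda_\theta\bar s\ge s.\end{cases}$$
Both branches are nondecreasing in $\ell$, and they agree where they meet. Since $s_n\ge L_n$, this and (13) give
$$a\,\mathsf E_n\big[A_{n+1}(s_n)-C_{n+1}\big]\ge\frac a{1-a}\,g_p(s_n,\ell_n). \tag{16}$$
The right side is nonnegative, and it equals $X_n$ in a regular year.

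In a regular year, put $Z_{i,n}=A_{i,n}(s_{n-1})-A_{i,n}(s_n)$ and $Y_n=X_n$. In a catch-up year, let the builder pay $X_n$, and put $Z_{i,n}=Y_n=0$. In such a year, each stakeholder's payment equals $A_{i,n}(s_{n-1})-A_{i,n}(s_n)$.

Because $s_n\ge L_n$, we have $A_{i,n}(s_n)=\theta_iD(s_n,\ell_n)+a\,\mathsf E_nA_{i,n+1}(s_n)$. Iterating shows that the $Z_{i,n}$ have finite expected discounted sums, and that for any split $(y_{i,n})$ of $Y_n$,
$$A_{i,n}(s_{n-1})-C_{i,n}=\mathsf E_n\sum_{k\ge0}a^k(Z_{i,n+k}-y_{i,n+k}).$$
Thus the left side of (16) is the $U_n$ of Lemma 2, and the lemma applies. Its split gives $C_{i,n}\le A_{i,n}(s_n)$ in regular years and $C_{i,n}\le A_{i,n}(s_{n-1})$ in catch-up years.

A stakeholder who deviates to $x'$ in a regular year leaves the infrastructure at most $s_n+x'$. Its cost is therefore at least
$$x'+\theta_iD(s_n+x',\ell_n)+a\,\mathsf E_nA_{i,n+1}(s_n+x')\ge A_{i,n}(s_n),$$
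where the inequality is the solo equilibrium condition at $s_n$. In a catch-up year, the prescribed payments are those of the solo equilibrium, so a deviation costs at least $A_{i,n}(s_{n-1})$. No deviation is profitable.

*Sharpness.* Take a constant sea level with $\bar s=1$, equal shares, and $s_{-1}<\lambda_a$. For large $N$, condition (S$_\varepsilon$) holds with $\varepsilon=s_{-1}^{-1-b}/N$. As $N\to\infty$, the lower bound of Theorem 2 tends to
$$\mathrm{OPT}(1/a)=(1+1/b)\rho-s_{-1}/a.$$
Since $s_{-1}+\mathrm{OPT}(1)=1+1/b$, letting $s_{-1}\to0$ shows that $\rho$ cannot be lowered. ∎

### G. Proof of Proposition 1

In both examples $s_{-1}=0$, and building to level $1$ at once removes all damage. Hence $\mathrm{OPT}(1)\le1$, and any cap $q\ge1$ is immaterial.

*(i)* Let $D_i=\ell(1-s)_+$. Let $\ell_n=\varepsilon(1-a)$ for $n<K$, where $\varepsilon<1$, and let $\ell_n=0$ afterwards. In a Nash equilibrium nobody pays from year $K$ on.

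Suppose nobody pays after year $n$. By stopping in year $n$, stakeholder $i$ saves $\mathsf Ex_{i,n}$ and loses at most $\varepsilon\,\mathsf Ex_{i,n}$. So nobody pays in year $n$ either. By backward induction, every Nash equilibrium costs $N\varepsilon(1-a^K)$. Let $\varepsilon\to1$ and $K\to\infty$.

*(ii)* Let $D=\ell(1-s)_+$. The government has share $\theta$, and $N-1$ residents share the rest equally. Let $\ell_n=(1-a)/(2\theta)$ for $n<K$ and $\ell_n=2/\theta$ afterwards. Take $N$ so large that each resident satisfies the inequality in (S$_{1/2}$).

Consider a pure equilibrium of any subgame starting in year $K$. It has $s_K\ge1$, since otherwise the government could pay $1-s_K$ to avoid a loss of at least $2(1-s_K)$. A resident who pays $x>0$ could stop paying and lose at most $x/2$, so residents pay nothing. Thus the government alone completes the work in year $K$.

Now let $n<K$, and suppose that in every subgame starting in year $n+1$ nothing is built before year $K$. A dollar paid in year $n$ returns at most $1/2$ to a resident. It returns at most $(1-a^{K-n})/2+a^{K-n}<1$ to the government. So nobody pays in year $n$.

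By backward induction, nothing is built before year $K$, and the total cost is at least $(1-a^K)/(2\theta)$. Let $\theta\to0$. ∎
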